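# Dynamic Pricing of Many Products in Few Nests under the Nested Logit Model with Product-Differentiated Price Sensitivities

Claude

*Autonomous unpublished manuscript*

We study a firm that sells finite inventories of $m$ substitutable products over a finite horizon. Customers follow a time-invariant Nested Logit model with $n$ nests and product-differentiated price sensitivities. Gallego and Wang reduced the pricing decision in each state to a search over one variable, but the number of states is exponential in $m$. We address the state space. We assume their condition on price sensitivities and nest coefficients, together with fixed bounds on these parameters and on the optimal static revenue per customer. We first show that a formula built from Erlang loss probabilities gives the optimal expected revenue up to $O(n\log(1+\tau))$, where $\tau$ is the expected number of customers. The associated pricing policy has a loss of the same order. These bounds are independent of the number of products and of their inventories. We then give a randomized algorithm that computes the optimal revenue, and a policy, to any additive accuracy $\varepsilon$. It uses $N^{O(n+\log\log N)}\varepsilon^{-O(1)}$ real-number operations, where $N$ is the input size with the periods listed individually. For a fixed number of nests, the dynamic program can therefore be solved in almost polynomial time.

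*Key words:* multi-product pricing; dynamic pricing; Nested Logit model; product-differentiated price sensitivity; curse of dimensionality; Erlang loss formula

---

## 1. Introduction

A retailer of seasonal goods may carry hundreds of substitutable products, some with many units in stock and others with one or two. Raising the price of a scarce product sends customers to its substitutes, so the right price for each product depends on every inventory level. In this paper we ask whether the revenue-maximizing policy can be found without examining every combination of inventories.

The pricing decision in a single state is well understood. Dong et al. (2009) and Akcay et al. (2010) analyze it under the Multinomial Logit (MNL) model. Li and Huh (2011) treat the Nested Logit (NL) model with one price sensitivity per nest. Gallego and Wang (2012) let each product have its own sensitivity. They show that price minus cost minus the reciprocal of the sensitivity, the *adjusted markup*, is the same for all products of a nest. In their Section 4.2 they apply this result to product-level inventories, where the cost of a product is the marginal value of its stock. These marginal values must still be obtained from a Bellman equation, which has $2^m$ inventory states even when each of the $m$ products has one unit.

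One way around this difficulty is the deterministic, or fluid, model of Gallego and van Ryzin (1994, 1997). Jasin (2014) obtains a loss logarithmic in the horizon by adjusting the fluid solution as sales occur. Wang and Wang (2022) prove that re-solving the fluid model has bounded loss against the optimal policy. These guarantees concern a fixed set of products whose inventories grow with the horizon, and they exclude certain degenerate inventory levels. They do not cover many products with little stock, where re-solving can lose a constant fraction of revenue (see Example 1). Other approaches include decomposition by resource (Zhang and Lu 2013), approximate dynamic programming (Shao et al. 2025) and policy learning (Su et al. 2026). We know of no earlier published bound on the additive loss for this problem that is logarithmic in the horizon and uniform over the products and their inventories.

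We prove two results for time-invariant preferences. Both assume Condition 1 of Gallego and Wang (2012), which every MNL model satisfies. Both also assume fixed bounds on the price sensitivities, the nest coefficients and the optimal static revenue per customer.

The first result is a formula for the optimal revenue in terms of two scalars per nest. With $n$ nests and $\tau$ expected customers, its error is $O(n\log(1+\tau))$ for every number of products and every inventory vector. The corresponding policy adds to each price a simple function of an Erlang loss probability, and it obeys the same bound.

The second result removes the remaining error. Starting from the formula, a randomized algorithm reaches any additive accuracy $\varepsilon$ in $N^{O(n+\log\log N)}\varepsilon^{-O(1)}$ operations on an input of size $N$. Here $\varepsilon$ is the total loss over the whole season.

Several ingredients come from earlier work. The single-product term of our formula is the closed form of Gallego and van Ryzin (1994) for exponential demand. Our concave program is an analogue of Kelly's (1986) characterization of the Erlang fixed point. Substituting a limiting value function into the exact equation is a standard method in mean field theory (Cardaliaguet et al. 2019). The algorithm draws on the exponential transformation of Todorov (2009), on mirror descent under relative smoothness (Bauschke et al. 2017, Lu et al. 2018), and on the view of policy iteration as Newton's method (Puterman and Brumelle 1979).

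The idea of computing a policy only at the states where it is needed, by recursive simulation, appears in Kearns et al. (2002). Cetin et al. (2025) and Zhang and Jaillet (2025) implement gradient methods in this way. For packing problems with sparse columns and $T$ periods, Cetin et al. obtain a loss of $\varepsilon T$ at a cost exponential in a power of $1/\varepsilon$. The cost of such a method grows exponentially with the depth of its recursion. We show that doubly logarithmic depth suffices for our problem.

Section 2 presents the model and the properties of the static problem that we need. Section 3 develops the formula and its pricing policy. Section 4 gives the algorithm. Section 5 extends the algorithm to shared resources and discusses what remains open. All proofs are in the appendices.

## 2. Nested Logit Model

The products $k=1,\dots,m$ are partitioned into nests $N_1,\dots,N_n$. Product $k$ has quality $\alpha_k$ and price sensitivity $\beta_k>0$, and nest $i$ has coefficient $\gamma_i>0$. At prices $p$, an arriving customer buys product $k\in N_i$ with probability

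$$\pi_k=\frac{e^{\alpha_k-\beta_kp_k}\,S_i^{\gamma_i-1}}{1+\sum_lS_l^{\gamma_l}},\qquad S_i=\sum_{k\in N_i}e^{\alpha_k-\beta_kp_k}.$$

A product can be withdrawn by charging an infinite price. Sold-out products and empty nests are deleted from all vectors and sums. We write

$$b_k=\frac1{\beta_k},\quad \nu_i=\frac1{\gamma_i}-1,\quad Q_i=\sum_{k\in N_i}\pi_k,\quad \rho=\sum_iQ_i,\quad w_i=\sum_{k\in N_i}\frac{\pi_k}{Q_i}b_k .$$

Vector inequalities are componentwise, and $\|\cdot\|$ is the maximum norm.

### 2.1. Static Pricing

Finite price vectors correspond one-to-one to market share vectors $\pi>0$ with $\rho<1$, through

$$p_k=b_k\big(\alpha_k-\log\pi_k-\nu_i\log Q_i+\gamma_i^{-1}\log(1-\rho)\big),\qquad k\in N_i. \tag{1}$$

Let $r(\pi)=\sum_kp_k\pi_k$ be the revenue per customer, extended by continuity to $\pi\ge0$. For a vector $c$ of unit costs, or *bid prices*, the optimal static profit is

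$$R(c)=\max_\pi\{r(\pi)-c\cdot\pi\}.$$

We use two conditions. The first is that of Gallego and Wang (2012).

**Condition 1** *For each nest $i$, either $\gamma_i\ge1$ or $\max_{k\in N_i}\beta_k/\min_{k\in N_i}\beta_k\le1/(1-\gamma_i)$.*

**Condition 2** *For a fixed constant $A\ge1$, all $\beta_k$ and $\gamma_i$ lie in $[1/A,A]$, and $R(0)\le A$.*

Both conditions continue to hold when products are deleted. Neither places a lower bound on any market share. Throughout the paper, a *constant* is a positive number that depends only on $A$. The letter $C$ denotes a constant that may change from line to line.

We separate the part of revenue that links the products by writing

$$r(\pi)=\sum_kb_k(\pi_k-\pi_k\log\pi_k)+\Phi(\pi).$$

**Lemma 1** *Under Conditions 1 and 2 there are constants $\kappa_0\le\kappa_1$, $\rho_0<1$ and $\eta\le\min\{1,1/(2\kappa_1)\}$ with the following properties. Put $\rho_1=(1+\rho_0)/2$.*

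*(a) For all $\pi$ and $h$, $\;-h^\top\nabla^2r(\pi)h\ge\kappa_0\sum_kh_k^2/\pi_k$.*

*(b) The maximizer $\pi(c)$ in $R(c)$ is unique and positive, and $\nabla R(c)=-\pi(c)$. Its prices are*

$$p_k=c_k+b_k+\theta_i,\qquad \theta_i=R(c)+\nu_iw_i,\qquad k\in N_i. \tag{2}$$

*If $c\ge-1$, its total share is at most $\rho_0$. For all $c$ and $d$, $\;\pi(d)\le e^{C(1+\|c-d\|)}\pi(c)$.*

*(c) If $\rho\le\rho_1$, then $-h^\top\nabla^2r(\pi)h\le\kappa_1\sum_kh_k^2/\pi_k$, and for $k\in N_i$,*

$$|\partial_j\partial_k\Phi(\pi)|\le C\big(1+\mathbf 1\{j\in N_i\}/Q_i\big).$$

*(d) If $\rho\le\rho_0$, $c=\nabla r(\pi)$, $d\ge-1$ and $0<\eta'\le2\eta$, then*

$$R(c)+\frac1{\eta'}\sum_k\pi_k\big(e^{\eta'(c_k-d_k)}-1\big)\le R(d).$$

Equation (2) is the adjusted markup rule of Gallego and Wang (2012). They also give an example in which $r$ is not concave. That example violates Condition 1, so it does not conflict with part (a).

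We compare two share vectors through

$$D(\pi,\pi')=r(\pi')+\nabla r(\pi')\cdot(\pi-\pi')-r(\pi),\qquad K(\pi,\pi')=\sum_k\Big(\pi_k\log\frac{\pi_k}{\pi_k'}-\pi_k+\pi_k'\Big).$$

Since $\nabla r(\pi(c))=c$, the first of these measures lost profit:

$$r(\pi)-c\cdot\pi=R(c)-D(\pi,\pi(c)). \tag{3}$$

Integrating the Hessian bounds of Lemma 1 along a segment gives

$$D\ge\kappa_0K,\qquad\text{and}\qquad D\le\kappa_1K\ \text{ when both total shares are at most }\rho_1. \tag{4}$$

### 2.2. Product-Level Inventories

There are $T$ periods, indexed by the time-to-go $t$. In period $t$ one customer arrives with probability $\lambda_t\in(0,1]$, independently of the past. Let $\tau_t=\lambda_1+\dots+\lambda_t$, with $\tau_0=0$. Inventory cannot be replenished and has no salvage value.

For a function $W$ of the inventory vector $x$ and of time, put $\Delta_kW(x,t)=W(x,t)-W(x-e_k,t)$. The optimal expected revenue satisfies $J(x,0)=0$ and

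$$J(x,t)=J(x,t-1)+\lambda_tR(\Delta J(x,t-1)). \tag{5}$$

This is equation (29) of Gallego and Wang (2012), written for $n$ nests. An extra unit can be ignored, so $\Delta J\ge0$.

A *policy* $\pi$ assigns a positive share vector $\pi(x,t)$ to each state, and $J^\pi$ denotes its expected revenue. The optimal policy is $\pi^*(x,t)=\pi(\Delta J(x,t-1))$. More generally, a function $W$ with $W(\cdot,0)=0$ has a greedy policy and a residual:

$$\pi^W(x,t)=\pi(\Delta W(x,t-1)),\qquad \mathrm{res}_W(x,t)=W(x,t-1)+\lambda_tR(\Delta W(x,t-1))-W(x,t).$$

**Lemma 2** *For every such $W$ and every policy $\pi$,*

$$J^\pi(x,t)=W(x,t)+\mathbb E^\pi_{x,t}\sum_{s=1}^t\big[\mathrm{res}_W-\lambda_sD(\pi,\pi^W)\big](X_s,s), \tag{6}$$

*where $X_s$ is the inventory at the start of period $s$. Consequently, if $\sum_{s\le t}\sup_x|\mathrm{res}_W(x,s)|\le G$, then*

$$|J(x,t)-W(x,t)|\le G\qquad\text{and}\qquad \mathbb E^{\pi^*}_{x,t}\sum_{s=1}^t\lambda_sD(\pi^*,\pi^W)(X_s,s)\le2G. \tag{7}$$

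## 3. Erlang Bid Prices

The fluid model maximizes $\tau r(y/\tau)$ over expected sales $0\le y\le x$. It overlooks the cost of keeping random sales below the inventory. We will charge for this cost product by product.

For an integer $\ell\ge0$, define

$$L_\ell(s)=\log\sum_{j=0}^{\ell}\frac{e^{js}}{j!},\qquad I_\ell(y)=\sup_s\{sy-L_\ell(s)\}-(y\log y-y).$$

The function $I_\ell$ is finite on $[0,\ell]$ and vanishes at zero. It is nonnegative because $L_\ell(s)\le e^s$. Our approximation is $U(x,0)=0$ and, for $\tau>0$,

$$U(x,\tau)=\max\Big\{\tau\,r(y/\tau)-\sum_kb_kI_{x_k}(y_k)\ :\ 0\le y\le x,\ \sum_ky_k<\tau\Big\}. \tag{8}$$

Let $\mathrm{Erl}(\ell,\mu)=(\mu^\ell/\ell!)\big/\sum_{j\le\ell}\mu^j/j!$ be the Erlang loss probability with $\ell$ servers and offered load $\mu$.

**Proposition 1** *Under Conditions 1 and 2, problem (8) is strictly concave. Its solution is $y=\tau\pi(c)$, where $c=c(x,\tau)\ge0$ and the loads $\mu_k>0$ are the unique solution to*

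$$c_k=-\frac1{\beta_k}\log\big(1-\mathrm{Erl}(x_k,\mu_k)\big),\qquad \tau\pi_k(c)=\mu_k\big(1-\mathrm{Erl}(x_k,\mu_k)\big). \tag{9}$$

*Let $\theta_i$, $Q_i$ and $a_i=(1-\rho)S_i^{\gamma_i-1}$ be evaluated at $\pi(c)$. Then, for $k\in N_i$,*

$$\mu_k=\tau a_i\,e^{\alpha_k-1-\beta_k\theta_i},\qquad U(x,\tau)=\tau\sum_i\theta_iQ_i+\sum_k\frac1{\beta_k}\log\sum_{j=0}^{x_k}\frac{\mu_k^{\,j}}{j!}. \tag{10}$$

Thus the bid price of a product depends on the other inventories only through the two numbers $a_i$ and $\theta_i$ of its nest. The next lemma says that these bid prices nearly equal the marginal values of $U$. The error is governed by the expected sales of the whole nest, however small the product's own sales may be.

**Lemma 3** *Assume Conditions 1 and 2. Let $\tau>0$, let $c=c(x,\tau)$, and evaluate $Q_i$ at $\pi(c)$.*

*(a) For every product $k\in N_i$ in stock, $\Delta_kU(x,\tau)\ge0$ and $|\Delta_kU(x,\tau)-c_k|\le C/(1+\tau Q_i)$.*

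*(b) For $0<\lambda\le1$, $\;|U(x,\tau+\lambda)-U(x,\tau)-\lambda R(c)|\le C\lambda/(1+\tau)$.*

The *Erlang policy* charges, in state $(x,t)$, the prices (2) with bid prices $c(x,\tau_{t-1})$. We set $c(x,0)=0$.

**Theorem 1** *Under Conditions 1 and 2, the following hold for every number of products, every inventory vector $x$ and every $t$.*

*(a) $|J(x,t)-U(x,\tau_t)|\le Cn\log(1+\tau_t)$.*

*(b) The Erlang policy earns at least $J(x,t)-Cn\log(1+\tau_t)$.*

The theorem requires no scaling of the inventories and no nondegeneracy condition. The following example shows that the correction to the fluid model can be of the same order as the revenue itself.

**Example 1** *Take the MNL model with $\beta_k=1$, $\alpha_k=1-\log m$, one unit of each product, $\lambda_t=1$ and $T=m$. The conditions hold with $A=n=1$.*

*Suppose that $j$ products are in stock and have a common bid price $c\ge0$. The static profit $\phi$ solves $\phi e^\phi=(j/m)e^{-c}$, and $\pi_k=(1-\rho)e^{-c-\phi}/m$. Hence $t\pi_k<1$ in every state, so re-solving the fluid model always returns zero bid prices.*

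*In contrast, (9) gives $e^c-1=(\tau/m)(1-\rho)e^{-\phi}$. During the first $m/3$ periods, both $j/m$ and $\tau/m$ are at least $1/2$ for large $m$. Thus $c$ and $\Delta_kU=c+O(1/m)$ stay bounded away from zero. The total shares of $\pi(0)$ and $\pi(\Delta U)$ then differ by at least a constant, so $D(\pi(0),\pi(\Delta U))$ is at least a constant by (4).*

*The residuals of $U$ sum to $O(\log m)$, by (13) below. By (6) and (7), fluid re-solving therefore loses $\Omega(m)$ out of an optimal revenue of at most $m$. The Erlang policy loses $O(\log m)$.*

## 4. Solving the Bellman Equation to Any Accuracy

We now remove the logarithmic error. Let $N\ge16$ bound the length of the input, in which the $T$ arrival probabilities are listed individually. In particular, $N\ge m+T$. One operation is an arithmetic operation or comparison on real numbers, an evaluation of $\exp$ or $\log$, or a uniform random draw. A policy is delivered as a procedure that returns the prices for any given state.

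**Theorem 2** *Under Conditions 1 and 2 there is a randomized algorithm with the following property. Given the initial inventory $x$ and $\varepsilon\in(0,1)$, it produces a number $\hat J$ and a policy $\pi$ such that, with probability at least $1-2^{-N}$,*

$$|\hat J-J(x,T)|\le\varepsilon\qquad\text{and}\qquad J^\pi(x,T)\ge J(x,T)-\varepsilon .$$

*Computing $\hat J$, and computing the prices in any one state, each take at most $N^{C(n+\log\log N)}\varepsilon^{-C}$ operations.*

The algorithm builds a short sequence of policies, each of which sets its prices by simulating its predecessor. It has two phases. In this section, "state" means a state reachable from $(x,T)$. There are at most $(T+1)^{m+1}$ of these.

### 4.1. Exponential Reweighting

Call a policy *admissible* if its total share is at most $\rho_0$ in every state. The optimal policy is admissible by Lemma 1(b).

The outcome of period $t$ is either a sale of product $k$, with probability $P(k)=\lambda_t\pi_k$, or no sale, with probability $P(0)=1-\lambda_t\rho$. Let $H_t(\pi,\pi')$ be the relative entropy of the outcome distribution of $\pi$ with respect to that of $\pi'$. We measure progress by

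$$\Psi(\pi)=\max_{(x,t)}\ \mathbb E^{\pi^*}_{x,t}\sum_{s=1}^tH_s(\pi^*,\pi)(X_s,s).$$

Fix an admissible policy $\pi$. In state $(x,t)$, let $c=\nabla r(\pi(x,t))$ and $c_0=0$, and give outcome $k$ the *score*

$$g(k)=\lambda_tR(c)+c_k .$$

Let $Z$ be the sum of the scores along a sample path of $\pi$, and define

$$V(x,t)=\frac1\eta\log\mathbb E^\pi_{x,t}\,e^{\eta Z}. \tag{11}$$

Given an estimate $\hat V$ of $V$, the *reweighted policy* $\pi^+$ is formed in two steps. First, in state $(x,t)$, take outcome probabilities proportional to

$$P(k)\exp\big(\eta[g(k)+\hat V(x-e_k,t-1)]\big),\qquad\text{where } e_0=0.$$

Second, if the probability of a sale exceeds $\lambda_t\rho_0$, scale all sale probabilities down by a common factor so that it equals $\lambda_t\rho_0$. Dividing the sale probabilities by $\lambda_t$ gives $\pi^+(x,t)$.

**Proposition 2** *Assume Conditions 1 and 2. Let $\pi$ be admissible, and put $\sigma=\eta\kappa_0(1-\rho_0)\in(0,1)$.*

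*(a) In every state, $0\le J-V\le\Psi(\pi)/\eta$ and $\mathbb E^\pi e^{2\eta Z}\le e^{2\Psi(\pi)}(\mathbb E^\pi e^{\eta Z})^2$. If $\Psi(\pi)\le\eta$, then also $\mathrm{res}_V\ge0$.*

*(b) If $|\hat V-V|\le\xi$ in every state, then $\pi^+$ is admissible and $\Psi(\pi^+)\le(1-\sigma)\Psi(\pi)+2\eta\xi T$.*

The contraction factor does not depend on $T$. By part (a), the sampling effort needed to estimate $V$ is controlled by $e^{2\Psi}$. Section 3 provides a starting policy with $\Psi=O(n\log(1+T))$, which makes this effort polynomial for fixed $n$.

### 4.2. Policy Iteration

Once the error is below a small constant, ordinary policy iteration converges quadratically. Call $W$ a *$\delta$-subsolution* if $W(\cdot,0)=0$, and if $\mathrm{res}_W\ge0$ and $0\le J-W\le\delta$ in every state.

**Proposition 3** *Under Conditions 1 and 2 there is a constant $C_*\ge2$ with the following property. Let $W$ be a $\delta$-subsolution with $\delta\le1/4$. Let $\pi$ be a policy that, in each state $(x,t)$, uses $\pi(d)$ for some $d$ with $\|d-\Delta W(x,t-1)\|\le\delta^2/T$. Then $J^\pi$ is a $C_*\delta^2$-subsolution.*

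Bounding the loss period by period would give only $O(T\delta^2)$. The factor $T$ disappears because $J-W$ is, up to a small error, a bounded supermartingale under the new policy.

## 5. Extension and Discussion

### 5.1. Extension: Shared Resources

The method of Section 4 does not require each product to have its own stock. Suppose that product $k$ consumes a nonnegative bundle $u_k$ of resources and is available when $u_k\le x$. Replace $e_k$ by $u_k$ throughout Sections 2.2 and 4. Any approximate solution of the Bellman equation with a small total residual can then be made arbitrarily accurate.

**Theorem 3** *Assume Conditions 1 and 2 in this network model. Suppose we are given a number $G$ and a function $W$ such that $W$ is nondecreasing in $x$, $W(\cdot,0)=0$, and $\sum_t\sup_x|\mathrm{res}_W(x,t)|\le G$. Then the accuracy guarantees of Theorem 2 can be met with*

$$e^{CG}\,N^{C(\log(2+G)+\log\log N)}\,\varepsilon^{-C}$$

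*operations and evaluations of $W$, each evaluation being accurate to within $1/(4T)$.*

We do not claim that a suitable $W$ with small $G$ can be computed for every network.

### 5.2. Discussion and Conclusion

The adjusted markup summarizes how the products of a nest interact in the static problem. Under Conditions 1 and 2, one more number per nest does the same for the dynamic problem, at a loss of $O(n\log(1+\tau))$. For a fixed number of nests, this loss can be reduced to any desired level in almost polynomial time.

The Erlang policy needs one concave program per decision and is the more practical of the two methods. Theorem 2 is a statement about computational complexity, and its constants are large. Its bound is not polynomial, and we do not know whether the term $\log\log N$ or the term $n$ can be removed from the exponent. Our proofs use Condition 1, and the formula uses the assumption that qualities and sensitivities do not change over time. Relaxing either assumption is left for future research.

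## Appendix A: Concavity of the Market Share Transformation

*Proof of Lemma 1.* Put $B_i=\sum_{k\in N_i}b_k\pi_k$ and $B=\sum_iB_i/\gamma_i$. By (1),

$$r(\pi)=f(\pi)+B\log(1-\rho),\qquad f(\pi)=\sum_kb_k\pi_k(\alpha_k-\log\pi_k)-\sum_i\nu_iB_i\log Q_i .$$

Equivalently, $r(\pi)=(1-\rho)f(\pi/(1-\rho))$.

(a) The Hessian of $f$ is homogeneous of degree $-1$. Differentiating the last identity twice therefore gives

$$h^\top\nabla^2r(\pi)h=\tilde h^\top\nabla^2f(\pi)\tilde h,\qquad \tilde h=h+\pi\,\frac{\sum_kh_k}{1-\rho}.$$

Expanding the square shows that $\sum\tilde h_k^2/\pi_k\ge\sum h_k^2/\pi_k$. It thus suffices to prove the bound for $f$, one nest at a time.

Write $\tilde h_k=\pi_k\zeta_k$. Let $\langle\cdot\rangle$ denote the average over nest $i$ with weights $\pi_k/Q_i$, and put $\chi=\zeta+\nu_i\langle\zeta\rangle$. The contribution of the nest to $-\tilde h^\top\nabla^2f\,\tilde h$, divided by $Q_i$, is

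$$\langle b\zeta^2\rangle+\nu_i\big(2\langle b\zeta\rangle\langle\zeta\rangle-\langle b\rangle\langle\zeta\rangle^2\big)=\langle b\chi^2\rangle-(1-\gamma_i)\langle b\rangle\langle\chi\rangle^2 .$$

If $\gamma_i\ge1$, this is at least $\langle b\chi^2\rangle$. Suppose that $\gamma_i<1$. The Cauchy–Schwarz inequality gives $\langle\chi\rangle^2\le\langle\beta\rangle\langle b\chi^2\rangle$. Kantorovich's inequality states that $\langle b\rangle\langle\beta\rangle\le(1+q)^2/(4q)$ whenever $\max\beta/\min\beta\le q$. By Condition 1 we may take $q=1/(1-\gamma_i)$, which yields

$$(1-\gamma_i)\langle b\rangle\langle\beta\rangle\le(1-\gamma_i/2)^2\le1-\frac1{2A}.$$

In both cases the contribution is at least $\langle b\chi^2\rangle/(2A)$. Finally, $b\ge1/A$ and

$$\langle\chi^2\rangle=\langle\zeta^2\rangle-\langle\zeta\rangle^2+\gamma_i^{-2}\langle\zeta\rangle^2\ge A^{-2}\langle\zeta^2\rangle .$$

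This proves (a) with $\kappa_0=1/(2A^4)$.

(b) The function $r$ tends to $-\infty$ as $\rho\to1$. Its inward slope is $+\infty$ wherever some $\pi_k=0$; when a whole nest vanishes, this uses $1+\nu_i>0$. So the maximizer is interior. It is unique by (a), and $\nabla R=-\pi(c)$ by the envelope theorem. Differentiation gives

$$\partial_kr(\pi)=p_k-b_k-\nu_iw_i-\frac B{1-\rho},\qquad r(\pi)-\pi\cdot\nabla r(\pi)=\frac B{1-\rho}. \tag{12}$$

At $\pi(c)$ the second expression equals $R(c)$, and the first then gives (2).

If $c\ge-1$, then $A^{-2}\rho/(1-\rho)\le R(c)\le A+1$. This bounds $\rho$ by a constant $\rho_0<1$.

The function $R$ is 1-Lipschitz in the maximum norm, and $|\nu_iw_i|\le C$. By (2), the optimal prices for $c$ and $d$ differ by at most $2\|c-d\|+C$. Each $\log\pi_k$ is $C$-Lipschitz in the prices, which proves the last claim.

(c) For $k\in N_i$ and $j\in N_l$,

$$\partial_j\partial_k\Phi=-\mathbf 1\{l=i\}\,\nu_i\frac{b_j+b_k-w_i}{Q_i}-\frac{b_j/\gamma_l+b_k/\gamma_i}{1-\rho}-\frac B{(1-\rho)^2}.$$

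This gives the bound on the entries. The bound on the quadratic form follows from $(\sum|h_k|)^2\le\sum h_k^2/\pi_k$ and $(\sum_{N_i}|h_k|)^2\le Q_i\sum_{N_i}h_k^2/\pi_k$.

(d) We first show that high prices receive little demand. Let $S_i^0=\sum_{k\in N_i}e^{\alpha_k}$. If every price is $2A$, the revenue $2A\rho$ is at most $A$, so $\sum_iS_i^{\gamma_i}\le1$ at those prices. Hence $\sum_i(S_i^0)^{\gamma_i}\le e^{2A^3}$.

Now take arbitrary prices and $z\ge0$. Let $S_i'$ be the part of $S_i$ contributed by products with $p_k\ge z$. Then $S_i'\le e^{-z/A}S_i^0$, and these products have total share $(1-\rho)S_i'S_i^{\gamma_i-1}$. If $\gamma_i\le1$, this share is at most $(S_i')^{\gamma_i}$. If $\gamma_i>1$, it is at most $e^{-z/A}\big((S_i^0)^{\gamma_i}+Q_i\big)$. Summing over the nests,

$$\sum_{k:\,p_k\ge z}\pi_k\le Ce^{-z/A^2}.$$

By (12), $c_k\le p_k+A$. Therefore $\sum_k\pi_ke^{\eta_1(c_k+1)}\le C$ for $\eta_1=1/(2A^2)$.

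Put $\pi_k'=\pi_ke^{\eta'(c_k-d_k)}$. Since $d\ge-1$, convexity of the exponential gives $\rho'\le\rho+C\eta'/\eta_1$ for $\eta'\le\eta_1$. Choose $\eta\le\min\{1,\eta_1/2,1/(2\kappa_1)\}$ so small that $\rho'\le\rho_1$ whenever $\eta'\le2\eta$. We have $K(\pi',\pi)=\eta'\pi'\cdot(c-d)-(\rho'-\rho)$. Hence, by (3),

$$R(d)\ge r(\pi')-d\cdot\pi'=R(c)+\frac{\rho'-\rho}{\eta'}+\frac{K(\pi',\pi)}{\eta'}-D(\pi',\pi).$$

The last two terms have a nonnegative sum by (4), which proves (d). □

## Appendix B: Proofs

*Proof of Lemma 2.* Let $X'$ be the inventory after period $t$. By (3),

$$\lambda_tr(\pi)+\mathbb E\,W(X',t-1)=W(x,t)+\mathrm{res}_W(x,t)-\lambda_tD(\pi,\pi^W).$$

Summing over the periods gives (6). Taking $\pi=\pi^W$ gives $J\ge W-G$. Taking $\pi=\pi^*$ gives $J\le W+G-\mathbb E^{\pi^*}\sum\lambda_sD(\pi^*,\pi^W)$. These two inequalities imply (7). □

*Proof of Proposition 1.* For $\ell\ge1$, direct differentiation gives $L_\ell'=\exp(s+L_{\ell-1}-L_\ell)$. Hence

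$$L_\ell''=L_\ell'\,(1-\omega_\ell),\qquad\text{where }\ \omega_\ell=L_\ell'-L_{\ell-1}'.$$

The derivatives $L_\ell'$ and $L_\ell''$ are the mean and variance of a Poisson variable with parameter $e^s$, conditioned to be at most $\ell$. The mean increases with $\ell$, and the variance is positive. It follows that

$$0\le\omega_\ell\le1,\qquad 0<L_\ell''\le L_\ell'\le e^s .$$

At $y=L_\ell'(s)$ we obtain

$$I_\ell'(y)=s-\log y=L_\ell(s)-L_{\ell-1}(s)\ge0,\qquad I_\ell''(y)=1/L_\ell''(s)-1/y\ge0.$$

By Lemma 1(a), the objective in (8) is therefore strictly concave. It tends to $-\infty$ as $\sum y_k\to\tau$. Its inward slope is $+\infty$ at $y_k=0$ because of $r$, and at $y_k=x_k$ because of $I_{x_k}$. So it has a unique maximizer, which is interior and is characterized by

$$\partial_kr(y/\tau)=b_kI_{x_k}'(y_k)=:c_k .$$

Write $y_k=L_{x_k}'(s_k)$ and $\mu_k=e^{s_k}$. Since $e^{L_{\ell-1}(s)-L_\ell(s)}=1-\mathrm{Erl}(\ell,e^s)$, these conditions are exactly (9).

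By (9), $\mu_k=y_ke^{\beta_kc_k}$, and (2) turns this into the first formula in (10). The second follows by subtracting $b_kI_{x_k}(y_k)=y_k(c_k+b_k)-b_kL_{x_k}(s_k)$, summed over $k$, from $\tau r(y/\tau)=\sum_ky_kp_k$. □

*Proof of Lemma 3.* (a) We remove one unit of product $k$ gradually. Put $\ell=x_k$. For $u\in[0,1]$, let $U_u$ be the value of (8) when $L_\ell$ is replaced, for product $k$ only, by

$$L^u=uL_\ell+(1-u)L_{\ell-1}.$$

Then $U_1=U(x,\tau)$ and $U_0=U(x-e_k,\tau)$.

Since $L^u\ge L^0$, we have $U_u\ge U_0$. In particular, $\Delta_kU\ge0$. The penalty is a supremum of continuous functions of $(u,y)$. So the objective, extended by $-\infty$, is upper semicontinuous in $(u,y)$ on a compact set. It follows that $U_u\to U_0$ as $u\downarrow0$.

For $u>0$ we still have $0<(L^u)''\le(L^u)'\le e^s$. As in the proof of Proposition 1, the maximizer $y(u)$ is unique and interior, and its bid prices are nonnegative. Its total share is therefore at most $\rho_0$, and Lemma 1(c) applies. Let $L_{(j)}$ denote the function used for product $j$. The first-order conditions are

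$$y_j=L_{(j)}'(s_j),\qquad b_js_j=\partial_j\Phi(y/\tau)+b_j\log\tau .$$

Let $\Gamma=\nabla^2\Phi(y/\tau)/\tau$. Lemma 1(a) says that

$$h^\top\Gamma h\le\sum_j(b_j-\kappa_0)h_j^2/y_j\qquad\text{for all }h.$$

Since $L_{(j)}''\le y_j$, the matrix $\mathrm{diag}(b_j/L_{(j)}'')-\Gamma$ is positive definite. By the implicit function theorem, $s$ and $y$ are smooth in $u\in(0,1]$.

The envelope theorem gives $dU_u/du=b_k(L_\ell-L_{\ell-1})(s_k(u))$, which equals $c_k$ at $u=1$. Because $0\le\omega_\ell\le1$,

$$|\Delta_kU-c_k|\le b_k\int_0^1|s_k(u)-s_k(1)|\,du .$$

It remains to bound the movement of $s_k$. Let a dot denote $d/du$, and put

$$\omega=\omega_\ell(s_k),\qquad h_j=L_{(j)}''\dot s_j,\qquad |h|^2=\sum_jh_j^2/y_j,\qquad Y=\sum_{j\in N_i}y_j .$$

Differentiating the first-order conditions gives $\dot y=h+\omega e_k$ and $b_j\dot s_j=(\Gamma\dot y)_j$. Therefore

$$\sum_j\frac{b_jh_j^2}{y_j}\le\sum_jb_jh_j\dot s_j=h^\top\Gamma h+\omega\,h^\top\Gamma e_k ,$$

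and so $\kappa_0|h|^2\le\omega\,h^\top\Gamma e_k$.

By Lemma 1(c), $|\Gamma_{jk}|\le C(1/\tau+\mathbf 1\{j\in N_i\}/Y)$. Since $Y\le\sum_jy_j\le\tau$, we get $\sum_jy_j\Gamma_{jk}^2\le C/Y$. The Cauchy–Schwarz inequality now gives $|h^\top\Gamma e_k|\le C|h|/\sqrt Y$, and hence $|h|\le C\omega/\sqrt Y$. Consequently, for some constant $C_1$,

$$b_k|\dot s_k|\le|h^\top\Gamma e_k|+\omega|\Gamma_{kk}|\le\frac{C\omega}Y,\qquad |\dot Y|\le\omega+\sqrt Y\,|h|\le C_1 .$$

Recall that $Y(1)=\tau Q_i$. There are two cases.

(i) If $Y(1)\ge2C_1$, then $Y(u)\ge Y(1)/2$ for all $u$. The integral above is then at most $C/Y(1)$.

(ii) If $Y(1)<2C_1$, we use $Y(u)\ge y_k(u)\ge uL_\ell'(s_k)\ge u\omega$. This gives $|\dot s_k|\le C/u$, so the integral is at most $C\int_0^1\log(1/u)\,du=C$.

In both cases the integral is at most $C/(1+\tau Q_i)$.

(b) Let $y$ solve (8) at $\tau$, and put $F(y')=c\cdot y'-\sum_kb_kI_{x_k}(y_k')$. The function $F$ is concave, and $y$ maximizes it. By (3), the objective of (8) at any horizon $\tau'$ equals

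$$\tau'R(c)+F(y')-\tau'D(y'/\tau',\pi(c)).$$

Taking $\tau'=\tau$ gives $U(x,\tau)=\tau R(c)+F(y)$. Taking $\tau'=\tau+\lambda$ then gives $U(x,\tau')\le U(x,\tau)+\lambda R(c)$.

For the reverse inequality, take $y'=y$. By (4) and the bound $K(\pi',\pi)\le\sum_k(\pi_k'-\pi_k)^2/\pi_k$, the shortfall is at most

$$\tau'\kappa_1\Big(\frac\lambda{\tau'}\Big)^2=\frac{\kappa_1\lambda^2}{\tau+\lambda}\le\frac{\kappa_1\lambda}{1+\tau}.\qquad\square$$

*Proof of Theorem 1.* Let $W(x,t)=U(x,\tau_t)$. For $t\ge2$, put $\tau=\tau_{t-1}$, $c=c(x,\tau)$ and $d=\Delta U(x,\tau)$. By Lemma 3(a), $\|c-d\|\le C$. By Lemma 1(b), every $c'$ on the segment between $c$ and $d$ has $\pi(c')\le C\pi(c)$. Hence

$$\sum_k\pi_k(c')\,|d_k-c_k|\le C\sum_i\frac{Q_i}{1+\tau Q_i}\le\frac{Cn}{1+\tau}.$$

Since $\nabla R=-\pi$, it follows that $|R(d)-R(c)|\le Cn/(1+\tau)$. The same bound holds for

$$D(\pi(c),\pi(d))=R(d)-R(c)+\pi(c)\cdot(d-c).$$

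With Lemma 3(b), we obtain $|\mathrm{res}_W(x,t)|\le Cn\lambda_t/(1+\tau_{t-1})$. This also holds for $t=1$, because $0\le U(x,\lambda_1)\le\lambda_1R(0)$. Moreover,

$$\sum_{s\le t}\frac{\lambda_s}{1+\tau_{s-1}}\le2\sum_{s\le t}\frac{\lambda_s}{1+\tau_s}\le2\log(1+\tau_t).$$

Therefore

$$\sum_{s\le t}\sup_x|\mathrm{res}_W(x,s)|\le Cn\log(1+\tau_t). \tag{13}$$

Part (a) follows from (7). For part (b), apply (6) to the Erlang policy. It agrees with $\pi^W$ in period 1. In the other periods, the terms $\lambda_sD(\pi(c),\pi(d))$ sum to at most $Cn\log(1+\tau_t)$. So the policy earns at least $U(x,\tau_t)-Cn\log(1+\tau_t)$, and part (a) completes the proof. □

*Proof of Proposition 2.* We first compare $H_t$ with $D$. As a function of $\pi$, the negative entropy of the outcome has Hessian form

$$\lambda_t\sum_k\frac{h_k^2}{\pi_k}+\frac{\lambda_t^2(\sum_kh_k)^2}{1-\lambda_t\rho}\le\frac{\lambda_t}{1-\lambda_t\rho}\sum_k\frac{h_k^2}{\pi_k}.$$

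Integrating along a segment and using (4), we find that, when both total shares are at most $\rho_0$,

$$\lambda_tD(\pi,\pi')\ge\kappa_0(1-\rho_0)H_t(\pi,\pi'). \tag{14}$$

Next, by (3), the expected score of a period whose outcome is drawn from $\pi^*$ is $\lambda_t[r(\pi^*)+D(\pi^*,\pi)]$. Summing over the periods,

$$\mathbb E^{\pi^*}_{x,t}Z=J(x,t)+\mathbb E^{\pi^*}_{x,t}\sum_s\lambda_sD(\pi^*,\pi). \tag{15}$$

(a) Let $\eta'\in\{\eta,2\eta\}$, and let $W$ be any function with $d=\Delta W(x,t-1)\ge-1$. Using $\log(1+z)\le z$ and Lemma 1(d),

$$\begin{aligned}\frac1{\eta'}\log\sum_{k\ge0}P(k)e^{\eta'[g(k)+W(x-e_k,t-1)]}&\le W(x,t-1)+\lambda_tR(c)+\frac{\lambda_t}{\eta'}\sum_k\pi_k\big(e^{\eta'(c_k-d_k)}-1\big)\\&\le W(x,t-1)+\lambda_tR(d).\end{aligned} \tag{16}$$

Take $W=J$. The right side is then $J(x,t)$, so induction on $t$ gives $\mathbb E^\pi_{x,t}e^{\eta'Z}\le e^{\eta'J(x,t)}$. In particular, $V\le J$.

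For the lower bound, change measure from $\pi$ to $\pi^*$ in (11) and apply Jensen's inequality. With (15), this gives

$$\eta V\ge\eta\,\mathbb E^{\pi^*}Z-\Psi(\pi)\ge\eta J-\Psi(\pi).$$

Hence $\mathbb E^\pi e^{2\eta Z}\le e^{2\eta J}\le e^{2\Psi(\pi)}e^{2\eta V}$, which is the second-moment bound.

If $\Psi(\pi)\le\eta$, then $\Delta V\ge\Delta J-1\ge-1$. Apply (16) with $W=V$ and $\eta'=\eta$. Its left side is $V(x,t)$, so $\mathrm{res}_V\ge0$.

(b) Consider first the exact distribution

$$\tilde P(k)=P(k)\exp\big(\eta[g(k)+V(x-e_k,t-1)-V(x,t)]\big).$$

Along a path from $(x,t)$, the terms $\log(\tilde P/P)$ sum to $\eta(Z-V(x,t))$. Replacing $P$ by $\tilde P$ therefore lowers the total relative entropy from that state by $\eta(\mathbb E^{\pi^*}Z-V)$. By $V\le J$, (15) and (14), this decrease is at least $\sigma\,\mathbb E^{\pi^*}\sum_sH_s(\pi^*,\pi)$.

Using $\hat V$ and normalizing changes each log-probability by at most $2\eta\xi$. This adds at most $2\eta\xi T$ to the total.

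The final scaling leaves the distribution of the product, given a sale, unchanged. It moves the probability of a sale toward that of $\pi^*$, which is at most $\lambda_t\rho_0$, without passing it. By the chain rule for relative entropy, it cannot increase $H_t$. The resulting shares are positive and sum to at most $\rho_0$, so $\pi^+$ is admissible. □

*Proof of Proposition 3.* Put $\xi=\delta^2/T$ and $E=J-W$, so that $0\le E\le\delta$. Fix a state $(x,t)$. All differences below are taken at $(x,t-1)$. Let $d^*=\Delta J$. Then

$$|d_k-d_k^*|\le|\Delta_kE|+\xi\le1 .$$

By Lemma 1(b), $\pi=\pi(d)$ has total share at most $\rho_0$, and $\pi^*\le C\pi$. Lemma 1(a) then gives $\sum_k(\pi_k-\pi_k^*)^2/\pi_k\le CD(\pi,\pi^*)$. Also,

$$D(\pi,\pi^*)\le D(\pi,\pi^*)+D(\pi^*,\pi)=(\pi-\pi^*)\cdot(d^*-d).$$

Applying the Cauchy–Schwarz inequality to the right side, we obtain

$$D(\pi,\pi^*)\le C\sum_k\pi_k(d_k-d_k^*)^2\le C\sum_k\pi_k(\Delta_kE)^2+C\xi^2 .$$

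Let $X'$ be the next inventory under $\pi$, and put $E'=E(X',t-1)$. A variance is the sum, over unordered pairs of outcomes, of the product of their probabilities and their squared difference. Keeping only the pairs that include "no sale" gives

$$\mathrm{Var}(E')\ge(1-\rho_0)\lambda_t\sum_k\pi_k(\Delta_kE)^2 .$$

Hence

$$\lambda_tD(\pi,\pi^*)\le C\,\mathrm{Var}(E')+C\xi^2. \tag{17}$$

We now bound the sum of these variances. Since $\|d-\Delta W\|\le\xi$, we have $r(\pi)-\pi\cdot\Delta W\ge R(\Delta W)-2\xi$. Together with $\mathrm{res}_W\ge0$, this gives

$$\lambda_tr(\pi)+\mathbb E\,W(X',t-1)\ge W(x,t)-2\xi .$$

On the other hand, $\lambda_tr(\pi)+\mathbb E\,J(X',t-1)\le J(x,t)$. Subtracting gives $\mathbb E\,E'\le E(x,t)+2\xi$.

Put $F=\delta-E(x,t)$ and $F'=\delta-E'$. Both lie in $[0,\delta]$, and $\mathbb E\,F'\ge\max\{0,F-2\xi\}$. Therefore

$$\mathrm{Var}(E')=\mathbb E\,F'^2-(\mathbb E\,F')^2\le\mathbb E\,F'^2-F^2+4\xi\delta .$$

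In expectation along a path of $\pi$, these bounds telescope to at most $\delta^2+4T\xi\delta\le2\delta^2$. By (6) with $W=J$, and by (17),

$$J-J^\pi=\mathbb E^\pi\sum_s\lambda_sD(\pi,\pi^*)\le C\delta^2+CT\xi^2\le C_*\delta^2 .$$

Finally, $J^\pi\le J$, and the residual of $J^\pi$ is nonnegative because $R$ is a maximum over all share vectors. □

*Proof of Theorem 3.* In the network model we still have $\Delta J\ge0$. A reachable state is determined by the time and the sales of each product, so there are at most $(T+1)^{m+1}$ states. The proofs of Lemma 2 and Propositions 2 and 3 use nothing else about the inventory structure, so they apply unchanged.

*Static problems.* We only need $\pi(d)$ for $d\ge-1$. It can be computed from (2) and (12) by nested bisection.

For a trial profit $\phi\in[0,A+1]$, solve $\theta_i-\nu_iw_i=\phi$ in each nest. The left side has derivative $(1-(1-\gamma_i)\langle b\rangle\langle\beta\rangle)/\gamma_i$ in $\theta_i$, which lies between two constants by Appendix A. Then solve $\phi=\sum_iS_i^{\gamma_i}w_i/\gamma_i$, whose right side has derivative $-\sum_iS_i^{\gamma_i}<0$ in $\phi$. This yields shares with any small relative error $\xi'$ in time polynomial in $m$ and $\log(1/\xi')$.

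By Lemma 1(c), $\sum_j|\partial_j\partial_kr|\,\pi_j\le C$. The computed shares are therefore exactly $\pi(\tilde d)$ for some $\tilde d$ with $\|\tilde d-d\|\le C\xi'$. We count this as part of the error in the bid prices.

*Initial policy.* Let $\pi^{(0)}$ use bid prices $d$ with $\|d-\Delta W\|\le1/T$. It is admissible because $\Delta W\ge0$. By (3), $D(\pi^*,\pi(d))\le D(\pi^*,\pi^W)+2/T$. Then (7) and (14) give

$$\Psi(\pi^{(0)})\le\psi:=\frac{2G+2}{\kappa_0(1-\rho_0)} .$$

*First phase.* Put $\delta_0=1/(2C_*)$. Reweight $M=\lceil\sigma^{-1}\log(2\psi/(\eta\delta_0))\rceil$ times, each time estimating $V$ to within $\xi=\sigma\delta_0/(4T)$. By Proposition 2(b),

$$\Psi(\pi^{(j)})\le\psi_j:=(1-\sigma)^j\psi+\eta\delta_0/2 .$$

In particular, $\psi_M\le\eta\delta_0$. By Proposition 2(a), the function $V$ of $\pi^{(M)}$ is a $\delta_0$-subsolution. Note that $M\le C\log(2+G)$.

*Second phase.* Given a $\delta_j$-subsolution, estimate it to within $\delta_j^2/(4T)$. Use the differences of the estimates as bid prices, allowing a further bid-price error of $\delta_j^2/(2T)$ for the bisection. By Proposition 3, the revenue of this policy is a $\delta_{j+1}$-subsolution with $\delta_{j+1}=C_*\delta_j^2$. Thus $\delta_j=2^{-2^j}/C_*$. Stop at the first $j\ge1$ with $\delta_j\le\varepsilon/2$. Return the last policy, together with an estimate of its revenue to within $\varepsilon/2$.

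*Sampling.* An estimate is computed only when it is requested, by simulating paths of the preceding policy from the requested state. Each round has its own array of uniform random numbers, drawn once and reused in every state. Given these arrays, every policy is a deterministic function of the state. Given the earlier arrays, the paths simulated from any fixed state are independent.

Number the rounds of both phases, and the final estimate, by $l=1,2,\dots$. In round $l$, allow a failure probability of $\epsilon_l=2^{-N-l}(T+1)^{-m-1}$ in each state. By a union bound, all estimates in all states and rounds are accurate with probability at least $1-2^{-N}$.

To estimate the function $V$ of $\pi^{(j)}$ to within $\xi$, it suffices to estimate $\mathbb E e^{\eta Z}$ with relative error $\eta\xi/2$. By Proposition 2(a) and Chebyshev's inequality, a median of sample means does this with $Ce^{2\psi_j}\xi^{-2}\log(1/\epsilon_l)$ paths.

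To estimate the revenue of a second-phase policy, average $\sum_s\lambda_sr(\pi)$ over paths. Such a policy uses bid prices $d\ge-1$, so $r(\pi(d))=R(d)+d\cdot\pi(d)$ lies in $[-1,A]$. By Hoeffding's inequality, $CT^2\xi^{-2}\log(1/\epsilon_l)$ paths give accuracy $\xi$.

*Operation count.* One decision of a new policy needs at most $m+1$ estimates. Each simulated path needs at most $T$ decisions of the preceding policy. Round $l$ therefore multiplies the cost of a decision by at most $l\,N^Ce^{2\psi_j}$ in the first phase, and by at most $l\,N^C\delta_j^{-C}$ afterward.

Put $\Lambda=\log(16/\varepsilon)$. The number of rounds is at most $\bar l=C(\log(2+G)+\log\Lambda)$. Summing geometric series gives

$$\prod_{j\le M}e^{2\psi_j}\le e^{C(1+G)},\qquad \prod_j\delta_j^{-1}\le C\varepsilon^{-C}.$$

The product of the factors $l$ is at most $e^{\bar l^{\,2}}\le Ce^G/\varepsilon$. The total cost is thus at most

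$$e^{CG}\,N^{C\log(2+G)}\,N^{C\log\Lambda}\,\varepsilon^{-C}.$$

Finally, apply the inequality $a\log\Lambda\le\Lambda+a\log a$ with $a=C\log N$. It bounds $N^{C\log\Lambda}$ by $16\,\varepsilon^{-1}N^{C\log(C\log N)}$, which gives the stated count. □

*Proof of Theorem 2.* At most $T$ units can be sold, so we may cap each initial inventory at $T$. Take $W(x,t)=U(x,\tau_t)$. It is nondecreasing in $x$ by Lemma 3(a). By (13), its total residual is at most $G=Cn\log(1+T)$.

By Proposition 1 and Lemma 1(b), $U(x,\tau)$ is the maximum of a continuous concave function over the polytope $\{0\le y\le x,\ \sum_ky_k\le\rho_0\tau\}$. At interior points, the function and its gradient are obtained by solving $L_{x_k}'(s_k)=y_k$ by bisection. The ellipsoid method (Grötschel et al. 1988) therefore evaluates $W$ to within $1/(4T)$ in time polynomial in $N$.

Now apply Theorem 3. We have $e^{CG}\le N^{Cn}$ and $\log(2+G)\le C(n+\log\log N)$, which gives the bound. □

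## References

Akcay, Y., H. P. Natarajan, S. H. Xu. 2010. Joint dynamic pricing of multiple perishable products under consumer choice. *Management Sci.* **56**(8) 1345–1361.

Bauschke, H. H., J. Bolte, M. Teboulle. 2017. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Math. Oper. Res.* **42**(2) 330–348.

Cardaliaguet, P., F. Delarue, J.-M. Lasry, P.-L. Lions. 2019. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press.

Cetin, S., Y. Chen, D. A. Goldberg. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Dong, L., P. Kouvelis, Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing Service Oper. Management* **11**(2) 317–339.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* **40**(8) 999–1020.

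Gallego, G., G. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.* **45**(1) 24–41.

Gallego, G., R. Wang. 2012. Multi-product price optimization and competition under the Nested Logit model with product-differentiated price sensitivities. Working paper 2012-1, Center for Pricing and Revenue Management, Columbia University. Revised version in *Oper. Res.* **62**(2) 450–461, 2014.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* **62**(5) 1168–1178.

Kearns, M., Y. Mansour, A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49** 193–208.

Kelly, F. P. 1986. Blocking probabilities in large circuit-switched networks. *Adv. Appl. Probab.* **18**(2) 473–505.

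Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing Service Oper. Management* **13**(4) 549–563.

Lu, H., R. M. Freund, Y. Nesterov. 2018. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* **28**(1) 333–354.

Puterman, M. L., S. L. Brumelle. 1979. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* **4**(1) 60–69.

Shao, Q., T. Mai, S.-F. Cheng. 2025. Constrained pricing in choice-based revenue management. arXiv:2501.01764.

Su, Y., A. Désir, A. Parmentier. 2026. Scalable dynamic pricing of substitutable products through structure-guided policy learning. arXiv:2609.24605.

Todorov, E. 2009. Efficient computation of optimal actions. *Proc. Natl. Acad. Sci.* **106**(28) 11478–11483.

Wang, Y., H. Wang. 2022. Constant regret resolving heuristics for price-based revenue management. *Oper. Res.* **70**(6). arXiv:2009.02861.

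Zhang, D., Z. Lu. 2013. Assessing the value of dynamic pricing in network revenue management. *INFORMS J. Comput.* **25**(1) 102–115.

Zhang, J., P. Jaillet. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Working paper.
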